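# ROBUST MULTI-CHANNEL GRAPH CONVOLUTIONS: THE SHARP ERROR OF INEXACT FOURIER BASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multi-channel graph convolution (MCGC) is a sum of rank-one edge relations, one for each eigenvector of the graph Laplacian. However, this form requires exact eigenvectors of one fixed graph. We extend it to arbitrary orthonormal bases and Parseval frames. If their residual in the eigenvalue equation has spectral norm $\delta$ and Frobenius norm $\Delta$, and the filter has modulus of continuity $\omega$, the form holds up to an error of order $\delta\int_\delta^{2\Delta}\omega(t)t^{-2}\,dt$. The constant is independent of the numbers of nodes and channels. We further prove that, for every $\omega$, a single filter attains this order for all $\delta$ and $\Delta$. For Lipschitz filters, the worst error over all graph sizes is thus of order $\delta\log(1/\delta)$. This closes a gap in the bounds of Aleksandrov and Peller, whose lower bound is of order $\delta\sqrt{\log(1/\delta)}$.

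## 1 INTRODUCTION

Molecules, transaction networks, and recommender systems are described by graphs with many features per node. Neural networks for such data build on convolutions in the eigenbasis of the graph Laplacian (Hammond et al., 2011; Bruna et al., 2014). The paper *Multi-Channel Graph Convolutions* (Anonymous, n.d., Theorem 3.1) writes this operation for multiple channels as a sum in which each eigenvector supplies one edge relation with its own feature transformation.

However, that theorem applies only to exact eigenvectors. As its authors point out, these are expensive and tie a filter to one graph. The available vectors often come from an approximate fast transform (Le Magoarou et al., 2018), a sparsified graph (Fernández-Menduiña et al., 2026), or a graph of another size (Levie et al., 2021). Such vectors can be far from every true eigenvector, although they nearly satisfy the eigenvalue equation. Classical perturbation bounds treat a single channel, and even there the upper and lower bounds do not match.

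We determine the worst-case error of the MCGC for inexact Fourier bases up to universal constants. No spectral gap is assumed, and the exact MCGC is the case of zero residual. Our contributions are:

- We extend the form of the MCGC to inexact bases and frames, with an error bound that is free of the numbers of nodes and channels (Section 3). It also controls transfer between graphs (Section 3.1).
- We prove a matching lower bound for every modulus of continuity. To our knowledge, it is new even for one channel and arbitrary symmetric matrices (Section 3.2).
- We show that the worst case occurs on unweighted graphs, and that stability of all single-channel components does not imply equal stability of the MCGC (Section 4).

## 2 PRELIMINARIES

Graphs are connected and undirected, with positive edge weights and no self-loops. For a graph with $n$ nodes, adjacency matrix $A$, and degree matrix $D$, put $\tilde A=D^{-1/2}AD^{-1/2}$ and $L=I-\tilde A$. The Laplacian $L$ has orthonormal eigenvectors $U=[u_1,\dots,u_n]$ and eigenvalues $\lambda_i\in[0,2]$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|G\|_\infty=\sup_x\|G(x)\|$. The letter $C$ denotes positive universal constants that may change between occurrences.

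### 2.1 Multi-Channel Graph Convolutions

We describe a filter by its frequency response $W\colon[0,2]\to\mathbb R^{c\times d}$, extended to $\mathbb R$ by its values at the endpoints. To obtain $W*X$ for $X\in\mathbb R^{n\times d}$, one forms $U^TX$, applies $W(\lambda_i)$ to the $i$-th row, and multiplies by $U$. Theorem 3.1 of Anonymous (n.d.), which also appears in Roth & Liebig (2025), states that

$$W*X=\sum_{i=1}^n u_iu_i^TX\,W(\lambda_i)^T. \tag{1}$$

On the stacked rows of $X$, this map has the matrix $W[L]=\sum_i u_iu_i^T\otimes W(\lambda_i)$. We use the same notation for other symmetric matrices. By interpolation, frequency responses cover all transformations for which Eq. 1 is independent of the basis chosen within each eigenspace.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. As all spectra lie in $[0,2]$, we take $\omega$ to be constant on $[2,\infty)$. A filter *has modulus* $\omega$ if $\|W(x)-W(y)\|\le\omega(|x-y|)$ for all $x,y$. Every continuous filter has one. By concavity, $\omega$ is subadditive and $b(t)=\omega(t)/t$ is nonincreasing. For $0<\delta\le\Delta$, we define

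$$I_\omega(\delta,\Delta)=\delta\int_\delta^{2\Delta}\frac{\omega(t)}{t^2}\,dt .$$

### 2.2 Stability of Graph Filters

Gama et al. (2020) bound the first-order change of a Lipschitz filter under a perturbation of the graph. Their bound contains an eigenvector misalignment term that can be of order $\sqrt n$. Levie et al. (2021) compare graphs of different sizes, with a worst-case bound that grows with the number of Fourier modes involved. Both analyses start from single-channel filters. Applying a single-channel bound to each entry of $W$ costs a further factor $\sqrt{cd}$.

### 2.3 Functions of Perturbed Matrices

Stronger single-channel results are known in operator theory. Lipschitz functions need not be Lipschitz on symmetric matrices uniformly in the dimension (Farforovskaya, 1972). For scalar $f$ with modulus $\omega$ and $\|L-L'\|\le\delta$, Aleksandrov & Peller (2010) proved

$$\|f(L)-f(L')\|\le C\delta\int_\delta^\infty\frac{\omega(t)}{t^2}\,dt. \tag{2}$$

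For bounded Lipschitz functions, this has order $\delta\log(2/\delta)$. Aleksandrov & Peller (2011) studied whether Eq. 2 is sharp and constructed a bounded Lipschitz function with error at least $C^{-1}\delta\sqrt{\log(2/\delta)}$. This is the best earlier lower bound in terms of $\delta$ that we know of. The absolute value loses a factor $\log n$ (Davies, 1988), but its loss in terms of $\delta$ is only doubly logarithmic (Aleksandrov & Peller, 2011).

For scalar Lipschitz functions, a bound of order $\delta\log(2\Delta/\delta)$ with $\Delta\ge\max\{\delta,\|L-L'\|_F\}$ follows from estimates in operator ideals (Nazarov & Peller, 2009; Potapov & Sukochev, 2011; Caspers et al., 2014). For $c=d=1$, our upper bound can therefore be assembled from known results. What we add is a direct proof for any number of channels without loss, and the matching lower bound. Our proofs do not rely on the results of this subsection.

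## 3 ROBUST MULTI-CHANNEL GRAPH CONVOLUTIONS

We now replace the eigenvectors by arbitrary vectors $v_j$ and the eigenvalues by arbitrary frequencies $\mu_j$. Only their residual enters the error.

**Theorem 3.1.** *(Robust Multi-Channel Graph Convolution) Let $L$ be a graph Laplacian and $W$ a filter with modulus $\omega$. Let $V=[v_1,\dots,v_k]\in\mathbb R^{n\times k}$ and $\mu_1,\dots,\mu_k\in[0,2]$. Suppose that $R=LV-V\operatorname{diag}(\mu)$ satisfies $\|R\|\le\delta$ and $\|R\|_F\le\Delta$, where $0<\delta\le\Delta$. If $VV^T=I$, then for all $X\in\mathbb R^{n\times d}$,*

$$\Big\|W*X-\sum_{j=1}^k v_jv_j^TX\,W(\mu_j)^T\Big\|_F\le C\,I_\omega(\delta,\Delta)\,\|X\|_F. \tag{3}$$

*More generally, if $\|V\|\le1$, then for all $Y\in\mathbb R^{k\times d}$,*

$$\Big\|W*(VY)-\sum_{j=1}^k v_jY_{j,:}\,W(\mu_j)^T\Big\|_F\le C\,I_\omega(\delta,\Delta)\,\|Y\|_F. \tag{4}$$

Steps 1 and 2 of the proof use the classical method of divided differences (Birman & Solomyak, 2003). Step 3 combines the IMS localization formula (see Simon, 1983) with a splitting of the spectrum by mass, in the spirit of Nazarov & Peller (2009). The dyadic decomposition in Step 4 follows Aleksandrov & Peller (2010).

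*Proof.* Eq. 3 is Eq. 4 with $Y=V^TX$, so we prove Eq. 4.

**Step 1: reduction to kernels.** For a matrix-valued function $G$, let $T(G)$ be the block matrix with blocks

$$T(G)_{ij}=(u_i^Tv_j)\,\big(G(\lambda_i)-G(\mu_j)\big).$$

After multiplication by $U^T$, the $i$-th row of the error in Eq. 4 is the transpose of $\sum_jT(W)_{ij}Y_{j,:}^T$. It thus suffices to bound $\|T(W)\|$. The map $T$ is linear, and $\|U^TV\|\le1$ gives

$$\|T(G)\|\le2\|G\|_\infty. \tag{5}$$

Given real points $x_i,y_j$, a real matrix $E$, and a matrix-valued kernel $\Phi$, write $\Phi\circ E$ for the block matrix $[E_{ij}\Phi(x_i,y_j)]$. Let $\|\Phi\|_{\rm m}$ be the least constant such that $\|\Phi\circ E\|\le\|\Phi\|_{\rm m}\|E\|$ for all sizes, all points, and all $E$. For a scalar kernel $\phi$, we have $\|\phi\Phi\|_{\rm m}\le\|\phi\|_{\rm m}\|\Phi\|_{\rm m}$. Kernels of the form $G(x)$ or $G(y)$ have norm at most $\|G\|_\infty$, as they multiply $E\otimes I$ by a block-diagonal matrix.

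For smooth $G$, let

$$G^{[1]}(x,y)=\int_0^1G'(x+s(y-x))\,ds,$$

which equals $(G(x)-G(y))/(x-y)$ for $x\ne y$. The matrix $E=U^TR$ has entries $(\lambda_i-\mu_j)u_i^Tv_j$. With the points $x_i=\lambda_i$ and $y_j=\mu_j$, we get

$$T(G)=G^{[1]}\circ E,\qquad \|E\|\le\delta,\qquad\|E\|_F\le\Delta,$$

and $E_{ij}=0$ whenever $x_i=y_j$.

**Step 2: one scale.** We claim that for smooth $G$ and every $t>0$,

$$\|G^{[1]}\|_{\rm m}\le4\max\big\{\|G\|_\infty/t,\ \|G'\|_\infty,\ t\|G''\|_\infty\big\}. \tag{6}$$

By scaling, assume that $t=1$ and that the maximum is at most $1$. Put $\Phi=G^{[1]}$ and

$$\alpha(x,u)=\Phi(x,u)-\partial_u\Phi(x,u),\qquad\beta(y,u)=e^{y-u}\mathbf 1_{u\ge y}.$$

Integrating the derivative of $-\Phi(x,u)e^{y-u}$ over $u\ge y$ gives $\Phi(x,y)=\int\alpha(x,u)\beta(y,u)\,du$.

Both $\Phi$ and $\partial_u\Phi$ have norm at most $1$, by the integral defining $\Phi$. Both also have norm at most $2/|x-u|$, since $\partial_u\Phi=(G'(u)-\Phi)/(u-x)$. Hence $\int\|\alpha(x,u)\|^2du\le32$, while $\int\beta(y,u)^2du=1/2$. For block vectors $p=(p_i)$ and $q=(q_j)$, the Cauchy–Schwarz inequality yields

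$$|p^T(\Phi\circ E)q|\le\|E\|\int\Big(\sum_i\|\alpha(x_i,u)^Tp_i\|^2\Big)^{1/2}\Big(\sum_j\beta(y_j,u)^2\|q_j\|^2\Big)^{1/2}du\le4\|E\|\|p\|\|q\|.$$

This proves Eq. 6.

**Step 3: Lipschitz functions.** Let $G$ be smooth with $\|G'\|_\infty\le1$. Let $E$ be any matrix with $E_{ij}=0$ whenever $x_i=y_j$. We claim that there is a universal $C_0$ such that, for all integers $\ell\ge0$,

$$\|E\|\le\delta,\quad\|E\|_F^2\le(3/2)^\ell\delta^2\quad\Longrightarrow\quad\|G^{[1]}\circ E\|\le(1+C_0\ell)\,\delta. \tag{7}$$

Block $(i,j)$ has norm at most $|E_{ij}|$, so $\|G^{[1]}\circ E\|\le\|E\|_F$. This settles $\ell=0$, and we proceed by induction with $E\ne0$.

Give the point $x_i$ the mass $\sum_jE_{ij}^2$, so that the total mass is $m=\|E\|_F^2$. Choose a shortest closed interval of mass at least $m/3$. If it is a single point, widen it symmetrically, by so little that the concentric interval of twice the length contains no other value among the $x_i$ and $y_j$.

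Replacing $G(x)$ by $(G(x_*+sx)-G(x_*))/s$ and transforming the points accordingly leaves $G^{[1]}\circ E$ unchanged. We may therefore assume that the interval is $[-1,1]$ and that $G(0)=0$.

Fix, once and for all, a smooth function $\theta$ that equals $\pi/2$ on $[-1,1]$ and vanishes outside $(-2,2)$. The functions $\chi_1=\sin\theta$ and $\chi_2=\cos\theta$ satisfy

$$1=\sum_{a=1}^2\chi_a(x)\chi_a(y)+\frac12\sum_{a=1}^2\big(\chi_a(x)-\chi_a(y)\big)^2. \tag{8}$$

We multiply Eq. 8 by $G^{[1]}$ and bound the contributions of the two sums separately.

*First sum.* Let $E_1$ keep the entries of $E$ with $x_i,y_j\in(-2,2)$, and let $E_2$ keep those with $x_i,y_j\notin[-1,1]$. All other entries are set to zero. Both are padded submatrices of $E$, so they have norm at most $\delta$. We also have $\|E_2\|_F^2\le2m/3$.

If the interval was widened, then $E_1=0$. Otherwise, each of $(-2,0]$ and $(0,2)$ has mass less than $m/3$, because its finitely many points lie in a closed interval of length less than $2$. In both cases $\|E_1\|_F^2\le2m/3$.

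The first sum contributes $\sum_aP_a(G^{[1]}\circ E_a)Q_a$, where $P_a=\operatorname{diag}(\chi_a(x_i))\otimes I$ and $Q_a=\operatorname{diag}(\chi_a(y_j))\otimes I$. Since $\sum_aP_a^2=I$ and $\sum_aQ_a^2=I$, Cauchy–Schwarz bounds its norm by $\max_a\|G^{[1]}\circ E_a\|$. By induction, this is at most $(1+C_0(\ell-1))\delta$.

*Second sum.* Write $G(x)=xH(x)$ with $\|H\|_\infty\le1$. Let $\eta$ be either $\chi_1$ or $\chi_2-1$, and put $\zeta(x)=x\eta(x)$. We have $x\eta^{[1]}=\zeta^{[1]}-\eta(y)$ and $y\eta^{[1]}=\zeta^{[1]}-\eta(x)$. Therefore,

$$(\eta(x)-\eta(y))^2G^{[1]}=(\eta(x)-\eta(y))\Big[\big(\zeta^{[1]}-\eta(y)\big)H(x)-\big(\zeta^{[1]}-\eta(x)\big)H(y)\Big].$$

The functions $\eta$ and $\zeta$ are fixed, smooth, and compactly supported. By Eq. 6 and the rules of Step 1, this kernel has $\|\cdot\|_{\rm m}$ at most a universal constant $C_0$. The second sum thus contributes at most $C_0\delta$, which proves Eq. 7.

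**Step 4: summing over scales.** Fix a smooth probability density $\kappa$ supported in $[-1,1]$, and let $W_t(x)=\int\kappa(s)W(x-ts)\,ds$. As $\kappa'$ and $\kappa''$ have integral zero,

$$\|W-W_t\|_\infty\le\omega(t),\qquad\|W_t'\|_\infty\le Cb(t),\qquad\|W_t''\|_\infty\le Cb(t)/t.$$

Let $K=\lfloor\log_2(\Delta/\delta)\rfloor$ and $t_j=2^j\delta$. We decompose

$$W=(W-W_{t_0})+\sum_{j=0}^{K-1}(W_{t_j}-W_{t_{j+1}})+W_{t_K}$$

and apply $T$. The first term has norm at most $2\delta b(t_0)$ by Eq. 5. The $j$-th term of the sum has norm at most $C\delta b(t_j)$ by Eq. 6. The last term has norm at most $C(K+1)\delta b(t_K)$ by Eq. 7 with $\ell=4(K+1)$.

As $b$ is nonincreasing and $b(t)\le2\int_t^{2t}\omega(s)s^{-2}ds$, we obtain

$$\|T(W)\|\le C\delta\sum_{j=0}^Kb(t_j)\le C\,I_\omega(\delta,\Delta).\qquad\square$$

For $V=U$ and $\mu_i=\lambda_i$, the residual vanishes, and letting $\delta=\Delta\to0$ recovers Eq. 1. The proof uses only that $L$ is symmetric. It therefore also recovers Eq. 1 for transformations that differ within an eigenspace, after replacing $L$ by a matrix with eigenvectors $U$ and distinct eigenvalues.

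The bound can be read scale by scale. Each dyadic scale $t$ between the spectral and Frobenius norms of the residual costs $\delta$ times the slope $b(t)$ allowed at that scale.

### 3.1 Transfer Between Graphs

A basis taken from another graph is one kind of inexact basis. We write $*_L$ to indicate the graph on which a convolution is computed.

**Corollary 3.2.** *(Transfer) Let $L$ and $L'$ be Laplacians of graphs with $n$ and $n'$ nodes, and let $J\in\mathbb R^{n\times n'}$ satisfy $\|J\|\le1$. Suppose that $LJ-JL'$ has spectral norm at most $\delta>0$ and Frobenius norm at most $\Delta\ge\delta$. Then every filter $W$ with modulus $\omega$ satisfies*

$$\|W*_L(JX)-J(W*_{L'}X)\|_F\le C\,I_\omega(\delta,\Delta)\,\|X\|_F\quad\text{for all }X\in\mathbb R^{n'\times d}.$$

*Proof.* Let $L'=U'\operatorname{diag}(\mu)U'^T$. Apply Eq. 4 with $V=JU'$ and $Y=U'^TX$. The residual is $(LJ-JL')U'$. $\square$

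For example, let $J=I$ and modify $r\ge1$ edges. Only the rows and columns of their endpoints change, so $L-L'$ has rank at most $4r$ and we can take $\Delta=2\sqrt r\,\delta$. The convolution with a $1$-Lipschitz filter then changes by at most $C\delta\log(2r)$, for any numbers of nodes and channels.

### 3.2 Tightness

We now construct graphs on which all scales contribute with the same sign. The mechanism is the classical fact that martingale transforms are unbounded in the supremum norm. We realize the conditional expectations of a bounded martingale by filters on a weighted hypercube.

Fix a smooth, real, $1$-periodic function $\psi(x)=\sum_{\xi\in2\pi\mathbb Z}\hat\psi_\xi e^{i\xi x}$ with $\psi(x)=x$ for $|x|\le1/4$. Put $r_t(x)=t\psi(x/t)$ and $C_\psi=\sum_\xi\xi^2|\hat\psi_\xi|$. Fix an integer $\rho\ge\max\{16,2000C_\psi\}$.

**Lemma 3.3.** *(Prescribing the response at every scale) Let $0<\tau=t_0<t_1<\dots<t_{K+1}$, where each ratio $t_{j+1}/t_j$ is an integer of size at least $\rho$. Let $\Gamma_1,\dots,\Gamma_{K+1}$ be symmetric $m\times m$ matrices of norm at most $1$. On functions $\{0,1\}^K\to\mathbb R^m$, let $S_j$ flip bit $j$, and put $B=\sum_{j=1}^Kt_jS_j$. Let $E$ be block diagonal with blocks*

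$$E_z=\tfrac\tau3(2\Gamma_j-\Gamma_{j+1})\ \text{ if the first nonzero bit of $z$ is bit $j$},\qquad E_0=\tfrac\tau3\Gamma_{K+1}.$$

*Then $\|E\|\le\tau$. For $1\le j\le K+1$, the diagonal block of $r_{t_j}(B+E)-r_{t_j}(B)$ at $z=0$ differs from $\tau\Gamma_j/3$ by at most $\tau/1000$ in norm.*

*Proof.* The bound on $E$ is immediate. Fix $j$ and put $t=t_j$ and $H=\sum_{l=j}^Kt_lS_l$. The eigenvalues of $H$ lie in $t\mathbb Z$. Both $B$ and $B+E$ are within distance $\sum_{l=0}^{j-1}t_l\le2t/\rho$ of $H$. Duhamel's formula gives

$$r_t(B+E)-r_t(B)=\sum_\xi i\xi\hat\psi_\xi\int_0^1e^{is\xi(B+E)/t}\,E\,e^{i(1-s)\xi B/t}\,ds.$$

Replace $B+E$ and $B$ by $H$ in the exponentials. Since $\|e^{iM}-e^{iM'}\|\le\|M-M'\|$ for symmetric matrices, the total change is at most $2C_\psi\tau/\rho\le\tau/1000$.

The resulting matrix is $\sum_{x,y}\psi^{[1]}(x/t,y/t)\,\Pi_xE\Pi_y$, where the $\Pi_x$ are the spectral projections of $H$. On the integers, $\psi=0$ and $\psi'=1$. This matrix therefore equals $\sum_x\Pi_xE\Pi_x$.

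The signed sums of $t_j,\dots,t_K$ are distinct, so the eigenspaces of $H$ are the joint eigenspaces of $S_j,\dots,S_K$. Hence $\sum_x\Pi_xE\Pi_x$ is obtained by applying $E\mapsto(E+S_lES_l)/2$ for $l=j,\dots,K$. Its block at $0$ is the mean $M_j$ of $E_z$ over all $z$ whose first $j-1$ bits vanish. These means satisfy

$$M_{K+1}=\tfrac\tau3\Gamma_{K+1},\qquad M_j=\tfrac12\cdot\tfrac\tau3(2\Gamma_j-\Gamma_{j+1})+\tfrac12M_{j+1}.$$

Backward induction gives $M_j=\tau\Gamma_j/3$. $\square$

**Theorem 3.4.** *(Tightness) For every modulus $\omega$, there is a single-channel filter $f$ with modulus $\omega$ and the following property. For all $0<\delta\le1$ and $\Delta\ge\delta$, some hypercube with at most $4\Delta/\delta$ nodes has two edge weightings whose Laplacians satisfy*

$$\|L-L'\|\le\delta,\qquad\|L-L'\|_F\le\Delta,\qquad\|f(L)-f(L')\|\ge C^{-1}I_\omega(\delta,\Delta).$$

*Proof.* **Step 1: the filter.** Call a scale $t\in\{\rho^{-1},\rho^{-2},\dots\}$ *active* if $\omega(t)\ge2\omega(t/\rho)$. List the active scales as $s_1>s_2>\cdots$, where the list may be finite or empty. Then $\omega(s_{j+1})\le\omega(s_j)/2$. For finitely supported digits $\epsilon_j\in\{-1,0,1\}$, define

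$$h\Big(\sum_j\epsilon_js_j\Big)=\sum_j(-1)^j\epsilon_j\,\omega(s_j).$$

These points lie in $[-1/8,1/8]$. If the digits of $x$ and $y$ first differ at position $j$, then $|x-y|\ge s_j/2$. Thus $h$ is well defined, and

$$|h(x)-h(y)|\le4\omega(s_j)\le8\omega(|x-y|).$$

On $[1/2,3/4]$, put $h(x)=\omega(x-1/2)$. This piece has modulus $\omega$ by subadditivity. Two points from different pieces are at distance at least $3/8$, and their values differ by at most $3\omega(1/4)$.

So $h$ has modulus $8\omega$ on its domain. The formula $\inf_y\{h(y)+8\omega(|x-y|)\}$ extends it to $\mathbb R$ with the same modulus (McShane, 1934). We set $f(\lambda)=h(1-\lambda)/8$ on $[0,2]$, so that $f(L)=h(\tilde A)/8$.

**Step 2: selecting scales.** Let $\tau=\rho^{-p}$ be the largest power of $\rho$ with $\tau\le\delta/4$. Then $p\ge1$ and $\delta<4\rho\tau$. Put

$$N=\lfloor\log_2(\Delta/\delta)\rfloor,\qquad N'=\min\{N,p-1\},\qquad t^*=\rho^{N'}\tau,\qquad\Sigma=\sum_{j=0}^{N'}b(\rho^j\tau).$$

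Since $\rho\ge16$, we have $[\delta,2\Delta]\subset[\tau,\rho^{N+2}\tau]$. The integral of $\omega(t)/t^2$ over $[\tau,t^*]$ is at most $\log\rho\sum_{j<N'}b(\rho^j\tau)$.

If $N'=N$, the integral over $[t^*,\rho^{N+2}\tau]$ is at most $2b(t^*)\log\rho$. Otherwise $t^*=1/\rho$, and it is at most $\omega(2)/t^*\le2\rho\,b(t^*)$. In both cases,

$$I_\omega(\delta,\Delta)\le8\rho^2\tau\Sigma.$$

Let $t_1<\dots<t_K$ be the active scales among $\rho\tau,\dots,\rho^{N'}\tau$, so that $K\le N$. Put $\Sigma_{\rm act}=\sum_{j=1}^Kb(t_j)$. An inactive scale satisfies $b(t)\le(2/\rho)\,b(t/\rho)$. This gives $\Sigma\le b(\tau)+\Sigma_{\rm act}+2\Sigma/\rho$, and hence

$$I_\omega(\delta,\Delta)\le16\rho^2\big(\omega(\tau)+\tau\Sigma_{\rm act}\big). \tag{9}$$

We construct one pair of graphs for each of the two terms.

**Step 3: the first pair.** Let $S_a$ and $S_b$ be the two bit flips on $\{0,1\}^2$. Let $q$ be a unit vector with $S_aq=q$ and $S_bq=-q$. Define

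$$\tilde A=\tfrac34S_a+\tfrac14S_b,\qquad\tilde A'=\tilde A+\tfrac\tau2(S_a-S_b).$$

Both are weighted four-cycles in which all weighted degrees equal $1$. Their eigenvalues on $q$ are $1/2$ and $1/2+\tau$. Therefore $\|h(\tilde A')-h(\tilde A)\|\ge\omega(\tau)$. If $K=0$, only this pair is needed.

**Step 4: the second pair.** Let $\sigma_j=(-1)^l$ when $t_j=s_l$. These signs alternate, because $t_1,\dots,t_K$ are consecutive active scales. Apply Lemma 3.3 with $m=1$, $t_{K+1}=\rho t_K$, $\Gamma_j=-\sigma_j$ for $j\le K$, and $\Gamma_{K+1}=\sigma_K$. Then $\Gamma_{j+1}-\Gamma_j=2\sigma_j$. For the function

$$g=\sum_{j=1}^K\sigma_j\,b(t_j)\,(r_{t_{j+1}}-r_{t_j}),$$

the lemma yields

$$\big[g(B+E)-g(B)\big]_{00}\ge\Big(\frac23-\frac2{1000}\Big)\tau\Sigma_{\rm act}\ge\frac12\tau\Sigma_{\rm act}.$$

Every eigenvalue of $B+E$ has the form $x=u+\sum_j\epsilon_jt_j$ with $|u|\le\tau$ and $\epsilon_j=\pm1$. The eigenvalues of $B$ have this form with $u=0$. At such a point,

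$$r_{t_j}(x)=u+\sum_{1\le l<j}\epsilon_lt_l,$$

since the right side is at most $t_j/4$ in absolute value and differs from $x$ by a multiple of $t_j$. It follows that $g(x)=\sum_j\sigma_j\epsilon_j\omega(t_j)=h(x-u)$. Thus $g(B)=h(B)$ and $\|g(B+E)-h(B+E)\|\le8\omega(\tau)$, which gives

$$\|h(B+E)-h(B)\|\ge\tfrac12\tau\Sigma_{\rm act}-8\omega(\tau). \tag{10}$$

It remains to turn the diagonal matrix $E$ into a change of edge weights. Let $w=(1-\sum_{j=1}^Kt_j)/2\ge7/16$. On $\{0,1\}^{K+2}$, define

$$\tilde A=B\otimes I+w\,I\otimes(S_a+S_b),\qquad\tilde A'=\tilde A+\tfrac12E\otimes(S_a-S_b).$$

Both are hypercubes with positive weights in which all weighted degrees equal $1$. On the common invariant subspace $\mathbb R^{2^K}\otimes q$, they act as $B$ and $B+E$. The lower bound in Eq. 10 therefore holds for $\|h(\tilde A')-h(\tilde A)\|$.

**Step 5: combining the pairs.** Each pair has $n\le2^{N+2}\le4\Delta/\delta$ nodes. Each satisfies $\|L-L'\|\le\tau\le\delta/4$ and $\|L-L'\|_F\le\sqrt n\,\tau\le\Delta$. Let $\gamma$ be the larger value of $\|h(\tilde A')-h(\tilde A)\|$ among the pairs. Then $\omega(\tau)\le\gamma$ and $\tau\Sigma_{\rm act}\le18\gamma$. Eq. 9 gives $I_\omega(\delta,\Delta)\le304\rho^2\gamma$, and the corresponding error of $f$ is $\gamma/8$. $\square$

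Taking the eigenpairs of $L'$ as $(v_j,\mu_j)$ shows that Eq. 3 is tight. Padding $f$ with zeros gives the same conclusion for all $c$ and $d$.

On graphs with at most $n$ nodes, one may always take $\Delta=\sqrt n\,\delta$. For $n\ge16$, Theorem 3.4 then uses at most $4\sqrt n\le n$ nodes. The worst error on these graphs is consequently of order $I_\omega(\delta,\sqrt n\,\delta)$. Table 1 evaluates this integral. In particular, Eq. 2 has the optimal order for every modulus, including its factor $1/(1-\alpha)$ for Hölder functions.

| Filter class | Worst error, up to universal constants |
|---|---|
| $1$-Lipschitz | $\delta\,\log\big(2\min\{n,1/\delta\}\big)$ |
| $\alpha$-Hölder with constant $1$, $0<\alpha<1$ | $\delta^\alpha\min\big\{\frac1{1-\alpha},\ \log\big(2\min\{n,1/\delta\}\big)\big\}$ |

Table 1: Worst error of the MCGC on graphs with at most $n\ge16$ nodes and residual at most $\delta\le1$, for any numbers of channels.

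## 4 EXAMPLES

Two further constructions address unweighted graphs and the interaction between channels.

### 4.1 Unweighted Graphs

Widely varying edge weights are not needed for the lower bound.

**Proposition 4.1.** *(Tightness on unweighted graphs) Let $f$ be the filter of Theorem 3.4 and let $0<\delta\le1$. There are two unweighted regular graphs on the same set of at most $C\delta^{-2}$ nodes with $\|L-L'\|\le\delta$ and*

$$\|f(L)-f(L')\|\ge C^{-1}\delta\int_\delta^\infty\frac{\omega(t)}{t^2}\,dt.$$

*The second graph arises from the first by replacing at most six neighbors of each node.*

*Proof.* Take the pair constructed in Theorem 3.4 for $\Delta=1$, and put $M=12/\tau$. Every edge weight has the form $l/M$ for an integer $2\le l\le M$. Orient the edges in the same way in both graphs. Replace each node $z$ by the fiber $\{z\}\times\mathbb Z_M$. For an edge from $z$ to $z'$ of weight $l/M$, join $(z,i)$ to $(z',i+j)$ by an undirected edge for all $i$ and all $0\le j<l$.

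Both resulting graphs are simple and $M$-regular. They are connected because $l\ge2$, and they have at most $4M/\delta\le C\delta^{-2}$ nodes. At each original node, one weight increases and one decreases by at most $\tau/2=6/M$. So at most six neighbors of each new node are replaced. The absolute row sums of the symmetric matrix $L-L'$ are at most $12/M=\tau$, which bounds its spectral norm.

On signals that are constant on fibers, the new Laplacians act as the weighted ones. The error is thus at least $C^{-1}I_\omega(\delta,1)$. Finally, $\int_2^\infty\omega(t)t^{-2}dt=\omega(2)/2\le2\int_1^2\omega(t)t^{-2}dt$. $\square$

### 4.2 Channel-Wise Stability

An MCGC can be viewed as a collection of single-channel convolutions. Their stability constants do not determine its own, even if all unit combinations of input and output channels are tested.

**Proposition 4.2.** *(Channel-wise stability does not suffice) For every $d$, there is a filter $W\colon[0,2]\to\mathbb R^{d\times d}$ such that:*

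- *for all unit vectors $x,y$, the filter $f=x^TWy$ satisfies $\|f(L)-f(L')\|\le\|L-L'\|$ for all pairs of graphs on a common node set;*
- *some pair of graphs satisfies $\|W[L]-W[L']\|\ge C^{-1}\sqrt d\,\|L-L'\|>0$.*

*Proof.* We use a standard device for separating bounded from completely bounded maps (see Pisier, 2003). Let $Z_1,\dots,Z_d$ be symmetric $d\times d$ matrices whose entries on and above the diagonal are independent uniform signs. For a unit vector $x$ and nonzero $\epsilon\in\{-1,0,1\}^d$, Hoeffding's inequality gives

$$\Pr\Big[\big|x^T\textstyle\sum_j\epsilon_jZ_j\,x\big|>5\sqrt d\,\|\epsilon\|\Big]\le2e^{-25d/4}.$$

Take a union bound over $\epsilon$ and over a $1/4$-net of the unit sphere with at most $9^d$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. With positive probability, the matrices $\Gamma_j=Z_j/(10\sqrt d)$ therefore satisfy $\|\sum_j\epsilon_j\Gamma_j\|\le\|\epsilon\|$ for all such $\epsilon$. We fix such a choice. For all unit vectors $x,y$,

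$$\|\Gamma_j\|\le1,\qquad\sum_j|x^T\Gamma_jy|\le\sqrt d,\qquad\operatorname{tr}\Gamma_j^2=d/100.$$

Let $t_j=\rho^j$ and $G=\sum_{j=1}^dr_{t_j}\Gamma_j$. Steps 1 and 2 of the proof of Theorem 3.1 give $\|r_t(M)-r_t(M')\|\le C_1\|M-M'\|$ for all symmetric $M,M'$, with a universal $C_1$. Each $x^TGy$ satisfies the same inequality with constant $C_1\sqrt d$.

Apply Lemma 3.3 with $K=m=d$, $\tau=1$, and $\Gamma_{d+1}=0$. The block of $G[B+E]-G[B]$ at $z=0$ is within $d/1000$ of $\frac13\sum_j\Gamma_j\otimes\Gamma_j$. The quadratic form of the latter at the unit vector $d^{-1/2}\sum_ie_i\otimes e_i$ equals $d/300$. Hence $\|G[B+E]-G[B]\|\ge d/500$, while $0<\|E\|\le1$.

To obtain graphs, let $n$ be four times the dimension of $B$. For $M\in\{B,B+E\}$, define

$$\tilde A_M=\frac{\mathbf 1\mathbf 1^T-I}{n-1}+\frac\varepsilon2\,M\otimes(S_a-S_b).$$

For small $\varepsilon>0$, these are complete graphs with positive weights in which all weighted degrees equal $1$. Their Laplacians differ by $\varepsilon\|E\|$ in norm. On vectors of the form $v\otimes q$, with $q$ as in the proof of Theorem 3.4, they act as $\lambda_*I-\varepsilon M$, where $\lambda_*=n/(n-1)$. The filter

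$$W(\lambda)=\frac{\varepsilon}{C_1\sqrt d}\;G\Big(\frac{\lambda_*-\lambda}{\varepsilon}\Big)$$

has both properties. $\square$

Guarantees that assume only channel-wise stability must therefore lose a factor of order at least $\sqrt d$. Theorem 3.1 has no such factor, because its proof treats the matrix-valued filter as a whole.

## 5 CONCLUSION

We extended the form of the multi-channel graph convolution from exact eigenvectors to inexact bases, frames, and bases of other graphs. Its worst-case error is an integral of the filter's modulus between the spectral and Frobenius norms of the residual. Additional channels do not increase this worst case, and one filter per modulus attains it at all scales. For Lipschitz filters, the full logarithmic loss occurs already on unweighted regular graphs. Our results are worst-case statements with unoptimized constants, so particular filters and typical perturbations may have much smaller errors.

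## REFERENCES

A. B. Aleksandrov and V. V. Peller. Operator Hölder–Zygmund functions. *Advances in Mathematics*, 224, 2010.

A. B. Aleksandrov and V. V. Peller. Estimates of operator moduli of continuity. *Journal of Functional Analysis*, 261, 2011.

Anonymous. Multi-channel graph convolutions. Manuscript under double-blind review, n.d.

M. Sh. Birman and M. Solomyak. Double operator integrals in a Hilbert space. *Integral Equations and Operator Theory*, 47, 2003.

J. Bruna, W. Zaremba, A. Szlam, and Y. LeCun. Spectral networks and locally connected networks on graphs. In *ICLR*, 2014.

M. Caspers, S. Montgomery-Smith, D. Potapov, and F. Sukochev. The best constants for operator Lipschitz functions on Schatten classes. *Journal of Functional Analysis*, 267, 2014.

E. B. Davies. Lipschitz continuity of functions of operators in the Schatten classes. *Journal of the London Mathematical Society*, 37, 1988.

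Yu. B. Farforovskaya. An example of a Lipschitz function of selfadjoint operators that yields a nonnuclear increase under a nuclear perturbation. *Zapiski Nauchnykh Seminarov LOMI*, 30, 1972.

S. Fernández-Menduiña, E. Pavez, and A. Ortega. L2G-Net: Local to global spectral graph neural networks via Cauchy factorizations. arXiv:2602.18837, 2026.

F. Gama, J. Bruna, and A. Ribeiro. Stability properties of graph neural networks. *IEEE Transactions on Signal Processing*, 68, 2020.

D. K. Hammond, P. Vandergheynst, and R. Gribonval. Wavelets on graphs via spectral graph theory. *Applied and Computational Harmonic Analysis*, 30, 2011.

L. Le Magoarou, R. Gribonval, and N. Tremblay. Approximate fast graph Fourier transforms via multi-layer sparse approximations. *IEEE Transactions on Signal and Information Processing over Networks*, 4, 2018.

R. Levie, W. Huang, L. Bucci, M. Bronstein, and G. Kutyniok. Transferability of spectral graph convolutional neural networks. *Journal of Machine Learning Research*, 22, 2021.

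E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40, 1934.

F. Nazarov and V. Peller. Lipschitz functions of perturbed operators. *Comptes Rendus Mathématique*, 347, 2009.

G. Pisier. *Introduction to Operator Space Theory*. Cambridge University Press, 2003.

D. Potapov and F. Sukochev. Operator-Lipschitz functions in Schatten–von Neumann classes. *Acta Mathematica*, 207, 2011.

A. Roth and T. Liebig. What can we learn from MIMO graph convolutions? In *IJCAI*, pp. 6120–6128, 2025.

B. Simon. Semiclassical analysis of low lying eigenvalues. I. *Annales de l'Institut Henri Poincaré A*, 38, 1983.
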